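# Causal Estimation by Surrogate Experiments: z-Estimability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when experiments on a set $\mathbf Z$ can replace a randomized trial on $\mathbf X$ in finite samples. Categorical variables are assumed to satisfy an overlap condition, and nothing is assumed about the others, which may be continuous or high-dimensional. The answer depends on how many units the experimenter can *yoke*, that is, run side by side while passing values between them. We read off the causal diagram a number $\chi\in\{1,2,\dots,\infty\}$, the chromatic number of a hypergraph of hedges, and prove a dichotomy. With cohorts of $\chi$ units, an explicit algorithm returns exact draws from $P(\mathbf y|do(\mathbf x))$ at bounded expected cost. With smaller cohorts, no adaptive design admits a uniformly consistent estimator, even if all densities are bounded above and below. Every value of $\chi$ occurs. One can test $\chi=1$ and $\chi<\infty$ in polynomial time, whereas testing $\chi\le w$ is NP-complete for each fixed $w\ge2$. If all non-categorical variables are manipulable, every $z$-identifiable effect can be sampled exactly.

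## 1 Introduction

A randomized trial does more than identify a causal effect. It supplies independent draws from the distribution of interest, and hence confidence intervals that remain valid however complicated the underlying mechanisms are. When the treatment cannot be randomized, one would like experiments on other variables to do the same.

The identification part of this question is well understood. The *do*-calculus [Pearl, 1995] and the C-component decomposition [Tian and Pearl, 2002] led to complete algorithms for observational data [Huang and Valtorta, 2006; Shpitser and Pearl, 2006]. [Bareinboim and Pearl, 2012] introduced *$z$-identifiability*, in which any subset of a set $\mathbf Z$ may be manipulated. [Lee, Correa, and Bareinboim, 2019; Kivva et al., 2022] then treated arbitrary lists of experiments. All these results take the input distributions as exactly known.

An identifying formula may nevertheless be impossible to estimate. With a continuous confounder and no smoothness assumptions, even the back-door formula has no uniformly consistent estimator [Robins and Ritov, 1997]. With a confounder of $r$ categories, it needs on the order of $r/\log r$ samples at least [Zeng et al., 2024]. This gap is discussed further in [Maclaren and Nicholson, 2019; Bellot, 2026]. General estimation methods therefore assume small alphabets [Bhattacharyya et al., 2020] or accurately learnable nuisance functions [Jung et al., 2023].

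Surrogate experiments can close the gap. In Fig. 1(a), let $X$ be a binary exposure, $Z$ the gut microbiome and $Y$ a health outcome. The front-door formula identifies $P(y|do(x))$, but it conditions on a variable that never takes the same value twice. If $Z$ can be manipulated, we may transplant it from a donor with $X=x$ into a random recipient. The recipient's outcome is an exact draw from $P(y|do(x))$.

| | Directed edges | Bidirected edges |
|---|---|---|
| (a) | $X\to Z\to Y$ | $X\leftrightarrow Y$ |
| (b) | $X\to Z_2\to Y$, $\;Z_1\to Z_2$ | $X\leftrightarrow Y$, $\;Z_1\leftrightarrow Y$ |

Figure 1: Two diagrams in which $P(y|do(x))$ is identifiable. The variables $Z,Z_1,Z_2$ are high-dimensional and manipulable. Running one unit at a time suffices in (a) but not in (b).

One might expect that replaying earlier values in this way always works. Fig. 1(b), in which diet ($Z_1$) affects the microbiome ($Z_2$), shows otherwise. We will prove that no adaptive sampling from the distributions $P(\mathbf v|do(\mathbf z'))$ estimates the effect uniformly. Yet two units run together suffice: feed the recipient's own diet to a donor with $X=x$, and transplant the donor's microbiome back into the recipient. Other diagrams need three units, or any larger number.

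Passing values between units is an old device. It appears in yoked-control experiments [Church, 1964] and in interchange interventions on neural networks [Geiger et al., 2021]. Direct sampling of counterfactual distributions is studied in [Raghavan and Bareinboim, 2025]. To our knowledge, the power of such designs to replace an infeasible trial has not been characterized. Our contributions are the following:

- For each cohort size, we give a necessary and sufficient graphical condition for uniformly consistent estimation from surrogate experiments.
- We show that every increase in cohort size makes new effects estimable, and we determine the complexity of testing the condition.
- We give a complete algorithm, which simulates the trial on $\mathbf X$ exactly whenever the effect is estimable at all.
- We also characterize what is possible when the experimental levels are chosen in advance.

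## 2 Notation and Definitions

A causal diagram $G$ is an acyclic graph on $\mathbf V$ with directed and bidirected edges. A model for $G$ consists of measurable equations $V=f_V(Pa(V),\varepsilon_V)$. The noise $\varepsilon_V$ comprises a private variable and one latent variable for each bidirected edge at $V$, and all these variables are independent. An intervention replaces equations by constants. We write $G[T]$ for the subgraph induced by $T$. Its *C-components* are the connected components of its bidirected part. We fix a topological order of $G$, regarded as the order in time.

The sets $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint, and the target is $Q=P(\mathbf y|do(\mathbf x))$. A set $\mathbf K\supseteq\mathbf X$ of variables is declared *categorical*. The others are called *rich* and take values in $[0,1]$, which stands for any uncountable standard Borel space. The variables that cannot be manipulated split into

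$$\mathbf N=\mathbf K\setminus\mathbf Z\quad\text{(categorical)},\qquad \mathbf H=\mathbf V\setminus(\mathbf K\cup\mathbf Z)\quad\text{(rich)}.$$

**Definition 1** (Model class). *$\mathcal M(m,\delta)$ is the class of models for $G$ in which each categorical variable takes values in $\{1,\dots,m\}$ and*

$$P(\mathbf N=\mathbf k\,|\,do(\mathbf Z=\mathbf z))\ge\delta\quad\text{for all }\mathbf k,\mathbf z. \tag{1}$$

A *unit* is an independent draw of all the noise variables.

**Definition 2** (Design). *A design of width $w$ processes fresh units in cohorts of at most $w$, finishing each cohort before it starts the next. At each step it selects a unit of the current cohort and advances it to its next variable. If that variable is in $\mathbf Z$, the design may set it to a chosen value. A variable that is not set takes its natural value, which is recorded. Every choice is a measurable function of a random seed and of the entire transcript so far.*

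Width 1 already includes adaptive sampling from all the distributions $P(\mathbf v|do(\mathbf z'))$ with $\mathbf Z'\subseteq\mathbf Z$, as well as dynamic treatment regimes.

**Definition 3** ($z$-Estimability and $z$-Simulability). *$Q$ is $z$-estimable at width $w$ if, for all $m$, $\delta>0$, $\mathbf x$ and measurable $g$ with $|g|\le1$, there are designs of width $w$ with at most $n$ units, and estimators $\hat g_n$, such that*

$$\sup_{M\in\mathcal M(m,\delta)}E_M\big|\hat g_n-E_M[g(\mathbf Y)|do(\mathbf x)]\big|\longrightarrow0\quad\text{as } n\to\infty .$$

*$Q$ is $z$-simulable at width $w$ if, for all $m$, $\delta>0$ and $\mathbf x$, some design of width $w$ outputs an exact draw from $P_M(\mathbf y|do(\mathbf x))$ in every $M\in\mathcal M(m,\delta)$, using an expected number of units that is bounded over the class.*

The second notion is the stronger one.

**Lemma 1.** *If $Q$ is $z$-simulable at width $w$, it is $z$-estimable at width $w$. Moreover, for each $\alpha\in(0,1)$, $n$ units give an interval of length $O(n^{-1/2})$ with coverage at least $1-\alpha$ throughout $\mathcal M(m,\delta)$.*

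*Proof.* Let $C$ bound the expected cost of a draw, and attempt $t=\lfloor\alpha n/(2C)\rfloor$ draws. By Markov's inequality, they need more than $n$ units with probability at most $\alpha/2$. By Hoeffding's inequality, the mean of $g$ over $t$ draws errs by more than $\sqrt{2\log(4/\alpha)/t}$ with probability at most $\alpha/2$. This gives the interval, and taking $\alpha=n^{-1/2}$ gives estimability. □

To prove that an effect is not estimable, we use Le Cam's method.

**Lemma 2.** *Let $\Pi_+$ and $\Pi_-$ be priors on models with $E[g(\mathbf Y)|do(\mathbf x)]=\Delta$ and $-\Delta$, respectively. If the two resulting laws of the transcript are within total variation distance $\tau$, then every estimator has worst-case expected error at least $(1-\tau)\Delta$.*

*Proof.* Integrate $|\hat g-\Delta|+|\hat g+\Delta|\ge2\Delta$ against the minimum of the two laws. □

## 3 Characterizing z-Estimability

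A rich variable that cannot be manipulated can be neither matched nor replayed. It therefore acts on its children like an unobserved confounder, which suggests the following diagram.

**Definition 4** (Linked diagram and factors). *$G^\circ$ is obtained from $G$ by adding a bidirected edge $W\leftrightarrow V$, called a link, for each edge $W\to V$ with $W\in\mathbf H$. Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in $G[\mathbf V\setminus\mathbf X]$. The factors are the C-components of $G^\circ[\mathbf D]$.*

Every parent of a member of $\mathbf D$ lies in $\mathbf D\cup\mathbf X$. Identification examines the factors one at a time. Here we also need to know which factors can be obtained together from the same unit.

**Definition 5** (Joint hedge). *Let $\mathcal S$ be a set of factors with union $\Sigma$. A joint hedge for $\mathcal S$ is a set $F\supsetneq\Sigma$ such that $F\cap\mathbf Z\subseteq\Sigma$ and every vertex of $F\setminus\Sigma$ has both a directed path and a bidirected path to $\Sigma$ in $G^\circ[F]$. We call $\mathcal S$ hedged if it has a joint hedge, and free otherwise.*

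For a single factor, this is the hedge of [Shpitser and Pearl, 2006] in the diagram that remains when $\mathbf Z\setminus\Sigma$ is manipulated. For several factors, the two paths may end in different factors, so a set of free factors can be hedged.

Freeness is tested by a variant of the hedge hull computation of [Akbari, Etesami, and Kiyavash, 2022]. Start from $T_0=(\mathbf V\setminus\mathbf Z)\cup\Sigma$ and iterate

$$\begin{aligned}A_j&=\Sigma\text{ and its ancestors in }G[T_j],\\ T_{j+1}&=\text{the union of the C-components of }G^\circ[A_j]\text{ that meet }\Sigma,\\ B_j&=A_j\setminus T_{j+1}.\end{aligned}\tag{2}$$

**Lemma 3.** *(a) Every joint hedge contains a member of $\mathbf X$. (b) Subsets of free sets are free. (c) $\mathcal S$ is free if and only if the decreasing sequence $T_j$ reaches $\Sigma$.*

*Proof.* (a) Some vertex of $F\setminus\Sigma$ is joined to $\Sigma$ by a bidirected edge. It lies outside $\mathbf D$, because $\Sigma$ is a union of factors. On its directed path to $\Sigma$, the last vertex outside $\mathbf D$ has a child in $\mathbf D$, and so belongs to $\mathbf X$.

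(b) If $F$ is a joint hedge for a subset of $\mathcal S$, then $F\cup\Sigma\ne\Sigma$ by (a). Hence $F\cup\Sigma$ is a joint hedge for $\mathcal S$.

(c) By induction, every joint hedge lies in every $T_j$. Conversely, a limit other than $\Sigma$ is itself a joint hedge. □

Rich values must also be carried from one factor to another. Factors that supply each other in a cycle have to be produced at the same time.

**Definition 6** (Yoking number). *Let $\Gamma$ be the directed graph on the factors that has an arc from $S$ to $S'\ne S$ for each edge $W\to V$ with $W\in S$ rich and $V\in S'$. The yoking number $\chi$ is the least $w$ such that every strongly connected component of $\Gamma$ can be partitioned into at most $w$ free sets. If there is no such $w$, then $\chi=\infty$.*

The tail $W$ of an arc always lies in $\mathbf Z$, since otherwise a link would merge the two factors. The number $\chi$ is the chromatic number of the hypergraph whose edges are the hedged sets lying within a strong component.

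In Fig. 1(a), the factors $\{Z\}$ and $\{Y\}$ are each free and $\Gamma$ is acyclic, so $\chi=1$. If $Z$ were not manipulable, the link $Z\leftrightarrow Y$ would give $\chi=\infty$. In Fig. 1(b), the factors $\{Z_1,Y\}$ and $\{Z_2\}$ form a cycle. Each is free, but adding $X$ to their union gives a joint hedge, so $\chi=2$.

We first show that the yoking number limits every design.

**Theorem 1.** *Let $\chi>1$. There are $m,\delta,\mathbf x,g$ and constants $\Delta,C>0$ such that, for every integer $r\ge1$, two finitely supported priors $\Pi_\pm$ on $\mathcal M(m,\delta)$ have the following properties.*

*(i) $E[g(\mathbf Y)|do(\mathbf x)]=\pm\Delta$ in every model of $\Pi_\pm$.*

*(ii) For every design of width $w<\chi$ with at most $n$ units, the two laws of the transcript are within total variation distance $|\mathbf V|n^2/(2r)$.*

*(iii) In each model, every $P(\mathbf v|do(\mathbf z'))$ has density between $1/C$ and $C$ relative to the uniform distribution. Each rich variable matters only through a partition of $[0,1]$ into at most $Cr$ cells.*

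*Proof.* See Appendix. □

The obstacle is thus not a failure of positivity. It also persists on finite alphabets, where rich variables with $O(r)$ values force $\Omega(\sqrt r)$ units for constant accuracy. Our main result is that there is no other obstacle.

**Theorem 2.** *For every $G,\mathbf X,\mathbf Y,\mathbf Z,\mathbf K$ and every integer $w\ge1$, the following are equivalent:*

a. *$Q$ is $z$-estimable at width $w$;*

b. *$Q$ is $z$-simulable at width $w$;*

c. *$\chi\le w$.*

*If $\chi=\infty$, uniformly consistent estimation is impossible even when the width grows with $n$.*

*Proof.* Lemma 1 shows that (b) implies (a). If $w<\chi$, let $r\to\infty$ in Theorem 1. By Lemma 2, the worst-case error is then at least $\Delta$ for every $n$. This shows that (a) implies (c), and it proves the last claim. That (c) implies (b) is Theorem 4 in the next section. □

To compare this with identification, recall the criterion of [Lee, Correa, and Bareinboim, 2019; Kivva et al., 2022]. Specialized to experiments on all subsets of $\mathbf Z$, it says that $Q$ is $z$-identifiable in $G$ exactly when no C-component $S$ of $G[\mathbf D]$ has a hedge in $G[(\mathbf V\setminus\mathbf Z)\cup S]$.[^1]

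[^1]: This componentwise form is needed. Theorem 3 of [Bareinboim and Pearl, 2012] asks for a single $\mathbf Z'$ whose directed paths to $\mathbf Y$ are all intercepted by $\mathbf X$, and that requirement is too strong. Take $W\to X\to Y$, $Z\to X$, $Z\to Y$ and $Y\leftrightarrow W\leftrightarrow Z\leftrightarrow X$. The effect is not identifiable from $P$, and $X$ does not intercept $Z\to Y$, yet $Q=\sum_{z,w}P(z)P(w)P(y|w,x,do(z))$.

**Corollary 1.** *$Q$ is $z$-simulable at some width if and only if it is $z$-identifiable in $G^\circ$. In particular, if all rich variables are manipulable, every effect that is $z$-identifiable in $G$ is $z$-simulable.*

*Proof.* By Lemma 3(b), $\chi<\infty$ exactly when each single factor is free. This is the criterion just quoted, applied to $G^\circ$. □

When all variables are categorical, $\Gamma$ has no arcs and $\chi$ is either $1$ or $\infty$, so Theorem 2 reduces to the criterion for $z$-identifiability. With rich variables, the hedged sets can form an arbitrary pattern.

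**Theorem 3.** *Every positive integer is the yoking number of some $z$-identifiable effect. Whether $\chi=1$, and whether $\chi<\infty$, can be decided in polynomial time. For each fixed $w\ge2$, deciding whether $\chi\le w$ is NP-complete.*

*Proof.* Freeness can be tested in polynomial time by Lemma 3(c). Testing each strong component decides whether $\chi=1$, and testing each factor decides whether $\chi<\infty$. A partition into free sets certifies that $\chi\le w$.

Now take a hypergraph on $\{1,\dots,p\}$, $p\ge2$, whose edges have at least two elements. Create outcomes $Y_i$ and rich manipulable variables $Z_i$, with $Z_i\leftrightarrow Y_i$ and $Z_i\to Y_{i+1}$, indices modulo $p$. Order each hyperedge $e$ cyclically, and write $i^+$ for the successor of $i$ in $e$. For each $i\in e$, create a treatment $X_{e,i}$ and a variable $W_{e,i}$, with

$$X_{e,i}\to Y_i,\qquad W_{e,i}\to X_{e,i^+},\qquad X_{e,i}\leftrightarrow W_{e,i}\leftrightarrow Y_i .$$

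Only the $Z_i$ are rich or manipulable. The factors are $S_i=\{Z_i,Y_i\}$, and they form one cycle in $\Gamma$.

Let $F$ be a joint hedge for $\{S_i:i\in I\}$. The $Y_i$ have no children, so $F\setminus\Sigma$ contains only vertices $X_{e,i}$ and $W_{e,i}$. If $X_{e,i}\in F$, then $F$ contains its only child and its only bidirected neighbor, so $i\in I$ and $W_{e,i}\in F$. If $W_{e,i}\in F$, then $X_{e,i^+}\in F$. Hence $I$ contains a hyperedge. Conversely, if $e\subseteq I$, adding all the $X_{e,i}$ and $W_{e,i}$ to $\Sigma$ gives a joint hedge.

Thus $\chi$ is the chromatic number of the hypergraph, which can be any positive integer. Two-colorability of hypergraphs, and $w$-colorability of graphs for $w\ge3$, are NP-complete [Garey and Johnson, 1979]. □

## 4 A Complete Algorithm for z-Estimability

The algorithm $\mathbf{SIM^z}$ (Fig. 2) assembles one subject of the trial on $\mathbf X$ from parts of several units. Each free set in the partition receives one unit. Rich values are copied between the units, while categorical values are guessed and then checked.

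The checks introduce selection bias, which inverse probability weights remove. These weights depend on rich variables, so they cannot be learned as functions. They are needed only at the values of $\mathbf Z$ that actually occurred, however, and those values can be replayed.

We first define the weights. Call a set $T$ *closed* if it contains every parent in $\mathbf H$ of each of its members. An ancestral subset of a closed set $T$ is closed. Because of the links, so is every union of C-components of $G^\circ[T]$. In particular, the factors and all the sets in (2) are closed.

Given values $\mathbf k$ of $\mathbf N$ and $\mathbf z$ of $\mathbf Z$, define $V[\mathbf k,\mathbf z]$ recursively for $V\notin\mathbf Z$. It is the value of $f_V$ when the parents in $\mathbf N\cup\mathbf Z$ are read from $(\mathbf k,\mathbf z)$ and each parent $W\in\mathbf H$ equals $W[\mathbf k,\mathbf z]$. For closed $T\subseteq\mathbf V\setminus\mathbf Z$, put

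$$\mathcal E_T(\mathbf k,\mathbf z)=\{V[\mathbf k,\mathbf z]=k_V\text{ for all }V\in T\cap\mathbf N\},\qquad q_T(\mathbf k,\mathbf z)=P(\mathcal E_T(\mathbf k,\mathbf z)).$$

This event depends only on $\varepsilon_T$ and on the coordinates of $(\mathbf k,\mathbf z)$ in $T\cup Pa(T)$. By (1),

$$q_T(\mathbf k,\mathbf z)\ge q_{\mathbf V\setminus\mathbf Z}(\mathbf k,\mathbf z)=P(\mathbf k|do(\mathbf z))\ge\delta.$$

The next lemma adapts the identities of [Tian and Pearl, 2002].

**Lemma 4.** *For each set $B_j$ in (2), $q_{B_j}(\mathbf k,\mathbf z)$ is obtained from the numbers $P(\mathbf k'|do(\mathbf z))$ by finitely many sums, products and reciprocals. The expression does not depend on $\mathbf z$ or on the model.*

*Proof.* Let $T\subseteq\mathbf V\setminus\mathbf Z$ be closed, and let $A$ be ancestral in $G[T]$. Then $q_A$ is the sum of $q_T$ over the coordinates in $(T\setminus A)\cap\mathbf N$. Indeed, $\mathcal E_A$ does not involve these coordinates, and by acyclicity exactly one choice of them satisfies their own equations.

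Next let $B$ be a union of C-components of $G^\circ[T]$. List $T$ in topological order as $V_1,V_2,\dots$, and let $T^i=\{V_1,\dots,V_i\}$, which is ancestral. Independence of the noises gives $q_{T^i}=q_{T^i\cap B}\,q_{T^i\setminus B}$, and therefore

$$q_B=\prod_{i:V_i\in B}q_{T^i}/q_{T^{i-1}}.$$

Now start from $T_0\setminus\mathbf Z=\mathbf V\setminus\mathbf Z$. The set $A_j\setminus\mathbf Z$ is ancestral in $G[T_j\setminus\mathbf Z]$, and both $B_j$ and $T_{j+1}\setminus\mathbf Z$ are unions of its C-components. The claim follows by induction on $j$. □

The weights can be applied exactly without being estimated. We use Theorem 1 of [Huber, 2016]: for known $C>1$ and $\epsilon\in(0,1)$, a coin of unknown bias $p\le(1-\epsilon)/C$ can be turned into a coin of bias $Cp$ with at most $9.5C/\epsilon$ tosses in expectation. Building rational functions from such linear factories follows [Nacu and Peres, 2005].

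**Lemma 5.** *There is a constant $c>0$, determined by the diagram, $m$ and $\delta$, with the following property. For every $B_j$ and all $\mathbf k,\mathbf z$, a coin of bias $c/q_{B_j}(\mathbf k,\mathbf z)$ can be tossed using fresh units under $do(\mathbf z)$. The expected number of units is bounded uniformly in $\mathbf k$, $\mathbf z$ and $M\in\mathcal M(m,\delta)$.*

*Proof.* We show by induction that each expression $\phi$ of the kind in Lemma 4 has a coin of bias $c_\phi\phi$, with known $c_\phi>0$ and bounded expected cost. By (1), each such expression lies between known positive constants.

One unit gives a coin of bias $P(\mathbf k'|do(\mathbf z))$. For a product, require heads from both coins. For a sum, thin the two coins to a common constant and toss one of them chosen at random.

For a reciprocal, suppose the given coin has bias $p\ge2a$, with $a\in(0,1/2)$ known. Huber's theorem, applied to the complementary coin, gives a coin of bias $(1-p)/(1-a)$. Draw $J\ge0$ with $P(J=i)=a(1-a)^i$, and require $J$ heads in $J$ tosses of this coin. The probability of success is $\sum_i a(1-p)^i=a/p$.

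Only finitely many expressions are needed, so they can all be thinned to one constant $c$. □

---

**function** $\mathbf{SIM^z}(\mathbf x,\mathbf Y,\mathbf Z,\mathbf K,G,m,\delta,w)$

OUTPUT: a draw from $P(\mathbf y|do(\mathbf x))$, or **FAIL**.

1. Partition each strong component of $\Gamma$ into at most $w$ free sets, or return **FAIL** if this is impossible. Call the union of each set a *block*. For each block $\Sigma$, run (2) until it reaches $\Sigma$, obtaining sets $B_j^\Sigma$.
2. Draw a value $\kappa$ of $\mathbf K$ uniformly, subject to $\kappa_{\mathbf X}=\mathbf x$.
3. For each strong component, in topological order, run a cohort with one unit per block. Advance the units variable by variable, moving first the unit whose block contains that variable, if there is one. In unit $\Sigma$, set each $W\in\mathbf Z\setminus\Sigma$:
   - to $\kappa_W$, if $W$ is categorical;
   - to its natural value in the unit whose block contains $W$, if $W$ is a rich parent of $\Sigma$;
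   - to $0$, otherwise.
4. If in some unit $\Sigma$ a categorical variable of $\Sigma\cup\bigcup_jB_j^\Sigma$ disagrees with $\kappa$, go to line 2.
5. Let $(\mathbf k^\Sigma,\mathbf z^\Sigma)$ be the values of $(\mathbf N,\mathbf Z)$ in unit $\Sigma$. For all $\Sigma$ and $j$, toss a coin of bias $c/q_{B_j^\Sigma}(\mathbf k^\Sigma,\mathbf z^\Sigma)$. If any toss fails, go to line 2.
6. Return $\mathbf Y$, reading each coordinate from the unit whose block contains it.

Figure 2: The algorithm $\mathbf{SIM^z}$. It copies rich values but never inspects them.

---

**Theorem 4** (soundness). *If $\chi\le w$, then $\mathbf{SIM^z}$ is a design of width $w$. It returns an exact draw from $P(\mathbf y|do(\mathbf x))$, and its expected cost is bounded over $\mathcal M(m,\delta)$.*

*Proof.* A value copied in line 3 travels along an arc of $\Gamma$. It thus comes from the current cohort or an earlier one, and it is available when needed. Line 5 uses cohorts of one unit. So the width is at most $w$.

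Fix $\kappa$ and a measurable set $O$ of outcomes. The units of line 3 form one acyclic system of equations, with independent noise in each unit. Write $T\sim\kappa$ if the categorical members of $T$ agree with $\kappa$ in the unit concerned. If line 5 has $\nu$ coins, a pass returns a value in $O$ with probability $c^\nu$ times the expectation of

$$\mathbb 1\{\mathbf Y\in O\}\prod_\Sigma\Big(\mathbb 1\{\Sigma\sim\kappa\}\prod_j\frac{\mathbb 1\{B_j^\Sigma\sim\kappa\}}{q_{B_j^\Sigma}(\mathbf k^\Sigma,\mathbf z^\Sigma)}\Big).\tag{3}$$

We simplify the system and (3) without changing this expectation. Take one unit $\Sigma$, and proceed through $j=0,1,\dots$. At stage $j$, the remaining natural variables of the unit are $T_j$, and its ratios with smaller indices have been removed from (3).

First delete $T_j\setminus A_j$. These variables have no children in $A_j$ and are not copied to other units. They do not affect the remaining ratios, since $B_i\subseteq A_j$ for $i\ge j$.

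Next form a reduced system by deleting the equations of $B_j$ and replacing its categorical members by their values in $\kappa$. This system is well defined, because the links ensure that no rich member of $B_j$ has a child in $T_{j+1}$. Let $(\mathbf k',\mathbf z')$ be the values of the unit in the reduced system. Coordinates deleted earlier as non-ancestors are irrelevant.

If $B_j\sim\kappa$ in the current system, its solution also solves the reduced system, and $\mathcal E_{B_j}(\mathbf k',\mathbf z')$ holds. Conversely, if that event holds, the reduced solution extends to a solution of the current system with $B_j\sim\kappa$. Solutions are unique, so the two events coincide, and on them the two systems agree.

No bidirected edge joins $B_j$ to $T_{j+1}$. Hence this unit's $\varepsilon_{B_j}$ is independent of all the noise in the reduced system. Given that noise, the event has probability $q_{B_j}(\mathbf k',\mathbf z')$, which cancels the denominator. We may therefore pass to the reduced system and drop the $j$th ratio.

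After doing this in every unit, unit $\Sigma$ retains only the equations of $\Sigma$. Its outside categorical parents are given by $\kappa$, and its outside rich parents are copied from their own blocks. The noises $\varepsilon_\Sigma$ of different blocks are independent here, just as they are within a single unit.

What remains is thus the system for $\mathbf D$ under $do(\mathbf x)$, except that categorical inputs from other blocks are read from $\kappa$. By uniqueness again, the event $\mathbf D\sim\kappa$ is the same in the two systems, and they agree on it. The expectation of (3) is therefore $P(\mathbf Y\in O,\ \mathbf D\sim\kappa\,|\,do(\mathbf x))$. Averaging over $\kappa$, a pass returns a value in $O$ with probability

$$c^\nu\,m^{-|\mathbf D\cap\mathbf K|}\;P(\mathbf Y\in O|do(\mathbf x)).$$

So the output has the required law, and each pass succeeds with a positive probability that does not depend on the model. Lemma 5 and Wald's identity bound the expected cost. □

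**Theorem 5** (completeness). *If $\mathbf{SIM^z}$ returns **FAIL**, then $Q$ is not $z$-estimable at width $w$.*

*Proof.* Failure means that $w<\chi$, so Theorem 1 and Lemma 2 apply. □

The same tools cover conventional experiments. Call a design, of any width, *preset* if all the values it gives to rich variables come from a finite list determined by its seed. An ordinary randomized trial on $\mathbf Z$, combined with observational data, is preset. Let $G^{\circ\circ}$ be $G$ with a link $W\leftrightarrow V$ for every edge $W\to V$ whose tail is rich.

**Corollary 2.** *$Q$ is estimable by preset designs if and only if it is $z$-identifiable in $G^{\circ\circ}$. In that case it can be simulated exactly while every manipulated rich variable is held at the single level $0$.*

*Proof.* Every model for $G$ is a model for $G^{\circ\circ}$, so we may run $\mathbf{SIM^z}$ on that diagram. There $\Gamma$ has no arcs, and $z$-identifiability gives $\chi=1$. Line 3 copies nothing. Because of the links, no rich member of $\Sigma$ is a parent of $B_j^\Sigma$, so in line 5 these coordinates of $\mathbf z^\Sigma$ may be replaced by $0$. The converse is proved at the end of the Appendix. □

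In Fig. 1(a), for example, preset designs fail although width 1 suffices.

## Conclusion

We have determined when surrogate experiments can replace a randomized trial without assumptions on the rich variables. At each cohort size, either the trial can be simulated exactly at bounded expected cost, or its result cannot be estimated uniformly at any rate. The threshold is the yoking number. The classes of effects estimable by preset designs, at width 1, at width 2, and so on form a strictly increasing sequence, whose union is the class of effects that are $z$-identifiable in the linked diagram.

Our cost bound is free of the dimension of the rich variables, but it can grow rapidly with the size of the diagram, and we have not optimized it. We leave open the number of adaptive rounds required, and the case in which only some subsets of $\mathbf Z$ can be manipulated together.

## Appendix

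### Proof of Theorem 1

The construction builds on parity models for hedges [Shpitser and Pearl, 2006] and on perturbations of the uniform law along trees of latent variables [Evans, 2018]. Hiding information in the fine structure of a continuous variable goes back to [Robins and Ritov, 1997]; see also [Shah and Peters, 2020].

We spread a secret $\theta=\pm1$ over the factors of a strong component, so that it shows only if they all contribute within one cohort. We then arrange that the factors of a hedged set never contribute in the same unit.

A *sign* is a hidden fair $\pm1$ variable, and a *bit* is an observable $\pm1$ coordinate of a variable. A bit *with mean $\alpha$* takes the value $b$ with probability $(1+\alpha b)/2$, using fresh private noise.

**Lemma 6.** *Let each edge of a finite tree carry an independent sign for each $t$ in a finite set. Let $U_{v,t}$ be the product of the $t$-signs at node $v$. For all real numbers $\alpha_{v,t}$,*

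$$E\prod_v\Big(1+\sum_t\alpha_{v,t}U_{v,t}\Big)=1+\sum_t\prod_v\alpha_{v,t}.$$

*Proof.* Expand the product. A term has nonzero mean only if the two ends of every edge select the same summand. Since the tree is connected, all nodes must then select the same summand. □

Fix a strong component $\Lambda$ that attains $\chi$. By Lemma 3(b), no $w<\chi$ free sets cover $\Lambda$. Let $\mathcal H$ be the family of hedged subsets of $\Lambda$, and let $\mathcal H_S=\{h\in\mathcal H:S\in h\}$. From now on, *arc* means an arc of $\Gamma$ within $\Lambda$, identified with its edge of $G$. The value $\mathbf x$ sets every bit of $\mathbf X$ to $+1$.

**Helper bits.** For each $h\in\mathcal H$, with union $\Sigma_h$, fix a joint hedge $F_h$ and let $R_h=F_h\setminus\Sigma_h$. Note that $R_h\cap\mathbf Z=\emptyset$. For each $V\in R_h$, choose a child $ch_h(V)\in F_h$. Also choose a bidirected neighbor $nb_h(V)\in F_h$ that is closer to $\Sigma_h$ in the bidirected part of $G^\circ[F_h]$. Put a sign $u_V^h$ on the edge $V\leftrightarrow nb_h(V)$.

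Each $V\in R_h$ has a *helper bit* $a_V^h$ with mean $\frac12u_V^hI_V^h$, where for any $V\in F_h$ we define

$$I_V^h=\prod_{W:\,ch_h(W)=V}a_W^h\prod_{W:\,nb_h(W)=V}u_W^h .$$

Iterating $nb_h$ leads from each vertex of $R_h$ to a factor $S\in h$. Let $R_{h,S}$ be the set of vertices that lead to $S$. Together with $S$, contracted to a single node, they form a tree.

By Lemma 3(a), some $R_{h,S}$ meets $\mathbf X$. Put $\eta_S^h=-1$ for one such $S$, and $\eta_S^h=+1$ for the other factors of $h$. Let $\gamma_S^h=\eta_S^h\,2^{|R_{h,S}|}$.

**Main bits.** For each $S\in\Lambda$, choose a bidirected spanning tree of $G^\circ[S]$. Give each of its edges one sign for every $t\subseteq\mathcal H_S$, and let $U_{V,t}$ be the product of the $t$-signs at $V$. Give each arc $e$ a sign $s_e$, and let $\sigma_V$ be the product of the signs of the arcs that start or end at $V$. Put $\theta_S=\theta$ for one factor of $\Lambda$, and $\theta_S=1$ for the others.

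Each $V\in S$ has a *main bit* $b_V$ with mean

$$\beta\,\sigma_V\sum_{t\subseteq\mathcal H_S}\lambda_{V,t}\,U_{V,t}\prod_{h\in t}I_V^h .$$

Here $\lambda_{V,t}=\theta_S\prod_{h\in t}\gamma_S^h$ at one chosen vertex of $S$, and $\lambda_{V,t}=1$ at the others. The constant $\beta>0$ is small enough that all these means lie in $[-\frac12,\frac12]$.

**Carry bits.** Each $W\in\mathbf D\setminus\mathbf Y$ chooses a child $\Phi(W)\in\mathbf D$. Each $V\in\mathbf D$ has a *carry bit* $c_V$ with mean $\frac12b_V\prod_{W:\Phi(W)=V}c_W$, where $b_V=1$ if $V$ has no main bit. Let $g=\prod_{V\in\mathbf Y}c_V$. Under $do(\mathbf x)$, this product telescopes to the product of all the main bits and of $|\mathbf D|$ independent noises of mean $\frac12$. Hence

$$E[g|do(\mathbf x)]=2^{-|\mathbf D|}\,E\Big[\prod_Vb_V\,\Big|\,do(\mathbf x)\Big].\tag{4}$$

**Realizing the signs in $G$.** A sign on a bidirected edge of $G$ is part of the latent variable of that edge. Every other sign $s$ belongs to a link or an arc, and so sits on an edge $W\to V$ with $W$ rich.

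Give each rich $W$ a coordinate $i_W$, its *index*, drawn uniformly from $\{1,\dots,r\}$. For each sign $s$ on an outgoing edge, also give $W$ a fair bit $\xi_s$. Both $W$ and $V$ then compute

$$s=\xi_s\,\mu_s(i_W),$$

where the table $\mu_s\in\{\pm1\}^r$ is a parameter of the model. This defines a model $M_{\theta,\mu}$ for $G$. The prior $\Pi_\theta$ draws all table entries independently and uniformly.

Pad the categorical variables with fair bits to a common length $d\ge1$. Encode the values of each rich variable as equal cells of $[0,1]$, with a uniform position inside the cell. The carry bit, if present, determines the half of $[0,1]$, so that $g$ does not depend on $r$.

Every bit takes each value with conditional probability between $\frac14$ and $\frac34$, and the number of bits does not depend on $r$. This proves (iii), and it gives (1) with $m=2^d$ and $\delta=4^{-d|\mathbf N|}$.

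**The law of one unit.** Consider an intervention on a subset of $\mathbf X\cup\mathbf Z$, and let $\Lambda'$ be the set of factors of $\Lambda$ with no manipulated member. Fix the values of the helper, main and carry bits and of the arc signs. We multiply the conditional probabilities of the natural bits and average over all the other signs.

Write $b_S$, $\sigma_S$ and $I_S^h$ for the products of $b_V$, $\sigma_V$ and $I_V^h$ over $V\in S$. Apply Lemma 6 to the spanning tree of $S$, with $\alpha=0$ at manipulated vertices. Up to a power of 2, the main bits of $S$ contribute $1$ if $S\notin\Lambda'$, and otherwise they contribute

$$1+\beta^{|S|}\theta_S\,b_S\,\sigma_S\prod_{h\in\mathcal H_S}(1+\gamma_S^hI_S^h).$$

Expand the product of these expressions according to the set $\mathcal S\subseteq\Lambda'$ of factors that supply their second summand. Then apply Lemma 6 to each tree $R_{h,S}\cup\{S\}$. These trees have disjoint sets of signs. A natural vertex $V\in R_{h,S}$ carries $1+\frac12a_V^hu_V^hI_V^h$, and a manipulated one carries $1$. The node $S$ carries $1+\gamma_S^hI_S^h$ if $S\in\mathcal S$, and $1$ otherwise. Define

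$$\psi_S^h=\prod_{V\in R_{h,S}}a_V^h\prod_{W:\,ch_h(W)\in R_{h,S}\cup S}a_W^h .$$

Let $\varphi_S^h=1$ if $R_{h,S}$ has a manipulated member, and $\varphi_S^h=1+\eta_S^h\psi_S^h$ otherwise. The tree averages to $\varphi_S^h$ if $S\in\mathcal S$, and to $1$ if not. The probability of the bits is therefore

$$\omega\sum_{\mathcal S\subseteq\Lambda'}\ \prod_{S\in\mathcal S}\Big(\beta^{|S|}\theta_S\,b_S\,\sigma_S\prod_{h\in\mathcal H_S}\varphi_S^h\Big).\tag{5}$$

The prefactor $\omega$ is a power of 2 times the conditional probabilities of the carry bits. It involves neither $\theta$ nor any sign.

**The effects differ.** Under $do(\mathbf x)$, all rich variables are natural, so for every $\mu$ the signs are independent and fair. Only the term $\mathcal S=\Lambda$ of (5) contributes to the mean of $\prod_Vb_V$, and in that term each arc sign occurs twice. By (4), $E[g|do(\mathbf x)]$ equals $\theta$ times a positive constant times the uniform average of $\prod_S\prod_{h\in\mathcal H_S}\varphi_S^h$ over the natural helper bits.

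Every $\varphi_S^h$ is nonnegative. Those with $\eta_S^h=-1$ equal $1$, because their trees meet $\mathbf X$. The others are positive when all helper bits are $+1$. The average is therefore positive, and it does not depend on $\theta$, $\mu$ or $r$. This proves (i).

**Hedged sets vanish.** In an experiment on a subset of $\mathbf Z$, no member of any $R_h$ is manipulated. Each helper bit of $h$ occurs twice in $\prod_{S\in h}\psi_S^h$, so

$$\prod_{S\in h}\eta_S^h\psi_S^h=-1.$$

Hence $\varphi_S^h=0$ for some $S\in h$, and the term $\mathcal S=h$ of (5) is zero. In every surrogate experiment, then, the sum in (5) runs over free sets only.

**The transcripts agree.** The positions inside cells are independent noise and can be counted as part of the seed. Condition on the seed, so that the design is deterministic and the transcript is discrete. A transcript consistent with the design occurs exactly when each unit would produce its recorded values under its recorded settings. In a fixed model, its probability is thus the product of these interventional probabilities over the units.

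Call a transcript *good* if each naturally generated index differs from every index that the same variable has had earlier in the experiment, whether natural or set. Natural indices are fresh uniform draws. So in every model, the transcript fails to be good with probability at most $|\mathbf V|n^2/(2r)$. It suffices to show that each good transcript has the same probability under $\Pi_+$ and $\Pi_-$.

Fix a good transcript, and average first over the tables of the link signs. The tail of a link lies in $\mathbf H$ and is never set, so different units use different entries of these tables. The link signs therefore average independently in each unit. Up to a factor that involves neither $\theta$ nor $\mu$, we obtain the product of (5) over the units.

Expand this product. Each term selects a free set $\mathcal S_u$, possibly empty, for every unit $u$. It depends on the arc tables through a monomial in their entries, and it survives averaging only if every entry occurs an even number of times.

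Suppose that a surviving term has some $\mathcal S_u\ne\emptyset$, and consider the last cohort in which this happens. Let $u$ be a unit of that cohort, let $S\in\mathcal S_u$, and let $e=(W\to V)$ be an arc from $S$ to $S'$. The variable $W$ is natural in $u$, say with index $i$, and $\sigma_S$ contributes the entry $\mu_{s_e}(i)$.

This entry must occur again. It cannot come from $S$ in another unit, because natural indices are distinct. So it comes from $S'\in\mathcal S_{u'}$ for a unit $u'$, possibly $u$ itself, in which $W$ has index $i$. Since the transcript is good, $u'$ is not in an earlier cohort. By our choice of cohort, it is not in a later one.

The factors selected within this cohort thus form a nonempty set that is closed under following arcs. As $\Lambda$ is strongly connected, this set is all of $\Lambda$. But then at most $w$ free sets cover $\Lambda$, which contradicts $w<\chi$.

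Only the term in which every $\mathcal S_u$ is empty survives, and that term does not involve $\theta$. This proves (ii). □

### Proof of necessity in Corollary 2

Suppose that $Q$ is not $z$-identifiable in $G^{\circ\circ}$, so that some single factor $S$ of that diagram is hedged. Use the construction above with $G^{\circ\circ}$ in place of $G^\circ$ and with $\Lambda=\{S\}$, realizing all link signs by tables. There are no arcs.

Give each rich member of $\mathbf Z$ one more coordinate in $\{1,\dots,r\}$, whose natural value is always a model parameter $p$. A child that sees any other value in this coordinate uses fresh private signs in place of the decoded ones. Both priors draw $p$ uniformly. Condition (1) and property (i) are unaffected, although (iii) no longer holds.

A preset list of $\ell$ values contains one with coordinate $p$ with probability at most $\min(1,\ell/r)$. Condition on a seed and a value of $p$ for which this does not happen. On a good transcript, every link sign is then either private or read from a table entry that no other unit uses. So (5) applies to each unit independently, and its only nonempty term vanishes because $\{S\}$ is hedged.

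The total variation distance is therefore at most $|\mathbf V|n^2/(2r)+E\min(1,\ell/r)$, which tends to zero as $r\to\infty$. Lemma 2 completes the proof. □

## References

Akbari, S., Etesami, J., and Kiyavash, N. (2022). Experimental design for causal effect identification. arXiv:2205.02232.

Bareinboim, E., and Pearl, J. (2012). Causal inference by surrogate experiments: z-identifiability. *UAI*, 113–120.

Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.

Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A., and Vinodchandran, N. V. (2020). Learning and sampling of atomic interventions from observations. *ICML*.

Church, R. M. (1964). Systematic effect of random error in the yoked control design. *Psychological Bulletin* 62.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Garey, M. R., and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

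Geiger, A., Lu, H., Icard, T., and Potts, C. (2021). Causal abstractions of neural networks. *NeurIPS*.

Huang, Y., and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25. arXiv:1308.1562.

Jung, Y., Díaz, I., Tian, J., and Bareinboim, E. (2023). Estimating causal effects identifiable from a combination of observations and experiments. *NeurIPS*.

Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.

Lee, S., Correa, J. D., and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.

Maclaren, O. J., and Nicholson, R. (2019). What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.

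Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.

Raghavan, A., and Bareinboim, E. (2025). Counterfactual realizability. *ICLR*.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Shah, R. D., and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Shpitser, I., and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Tian, J., and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
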